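# Minimax Regret in Partially Observable Markov Games against Arbitrary Hidden Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a learner that plays an unknown partially observable Markov game (POMG) and sees only its own observations. It must earn the value of the game against an adversary that may be non-stationary and have unbounded memory. When the state is observed exactly, $\tilde O(\sqrt T)$ regret is known to be attainable, however many actions the adversary has. We determine the rate when the sensor is noisy. For a known weakly revealing sensor and an adversary with $B\ge2$ hidden actions, the minimax regret is $T^{(B+2)/(B+4)}$, up to factors polynomial in the problem parameters and $\log T$. The lower bound holds for sensors with arbitrarily small constant error probability, and it also bounds policy regret against an adversary that never changes its policy. If the latent states are disclosed after each episode, the rate is $T^{B/(B+2)}$. If the sensor is unknown, sublinear regret with polynomial constants remains possible, but even for $B=2$ the optimal exponent is $1-\Theta(1/S)$, where $S$ is the number of states.

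## 1 Introduction

A network defender has imperfect sensors and does not see what the attacker does. It has no reason to expect that the attacker follows a fixed, smooth reaction rule. A basic question is whether it can still learn to earn what it could guarantee if it knew the game.

**The Challenge of Hidden Adversaries.** Arora (2026) proves $\tilde O(\sqrt T)$ policy regret in POMGs for time-invariant, memory-bounded, posterior-Lipschitz adversaries from a known class, and leaves non-stationary adversaries open. That analysis also assumes that the divergence between observed trajectories controls the difference between world models, for every adversary action. In effect, the learner is assumed able to separate what the world does from what the adversary chooses.

For unrestricted adversaries, policy regret can be linear (Nguyen-Tang and Arora, 2024), and the standard remaining benchmark is the value of the game. Q. Liu et al. (2022b) attain it in weakly revealing POMGs when the adversary's actions and observations are disclosed after each episode. Without disclosure they prove an exponential lower bound, assuming only that the players' *joint* observations reveal the state. This leaves open the case in which the learner's own observations are revealing.

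**From Perfect to Noisy Sensors.** Two neighboring problems suggest that the answer should be $\sqrt T$. With no adversary, weakly revealing POMDPs admit $\tilde O(\sqrt T)$ regret (Q. Liu et al., 2022a). With a hidden adversary and a perfect sensor, the $T^{2/3}$ bound of Tian et al. (2021) was recently improved to $\sqrt T$, with no dependence on $B$ (J. Liu et al., 2026b). We show that the two difficulties together produce a different rate.

### 1.1 Our Contributions

**Upper bound against arbitrary adversaries.** For a known $\alpha$-revealing sensor, $A$ learner actions and horizon $H$, we obtain regret
$$\tilde O\big(\alpha^{-2}H^3S^2AB\;T^{(B+2)/(B+4)}\big).$$
To our knowledge, this is the first sublinear bound with polynomial constants for revealing POMGs that uses only the learner's observations and places no restriction on how the adversary adapts.

**Matching lower bound.** The exponent is optimal for every $B\ge2$, even if the sensor reports the true state with probability $0.99$. Thus the optimal rates for $B=2,3,4$ are $T^{2/3}$, $T^{5/7}$ and $T^{3/4}$. For growing $B$, exponentially many episodes are necessary.

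**Extensions.** We find the optimal exponent when states are disclosed in hindsight. For unknown sensors we prove an upper bound and show that the exponent must depend on $S$.

Throughout, *optimal exponent* means the smallest exponent of $T$ in a bound that is polynomial in the other parameters and $\log T$. With a constant exponential in $H$, the rate $\sqrt T$ is always attainable (Kozuno et al., 2021).

**Paper Organization.** Section 2 gives the model and the geometric tools. Sections 3 and 4 give the upper and lower bounds, and Section 5 the extensions. Related work and complete proofs are in the appendices.

## 2 Problem Setup and Structural Results

### 2.1 Partially Observable Markov Games

A game has $S$ states, $A$ learner actions, $B\ge2$ adversary actions, a finite observation set $\mathcal O$, horizon $H\ge2$, and a fixed initial state $s_1$. At step $h$, the learner observes $o_h\sim E_h(\cdot\mid s_h)$ and receives $r_h(o_h)\in[0,1]$, where $r_h$ is known. The players choose $a_h$ and $b_h$ simultaneously, and $s_{h+1}\sim P_h(\cdot\mid s_h,a_h,b_h)$. The kernels $P_h$ are unknown. We call $(E_h)_h$ the *sensor*.

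Write $\tau_h=(o_1,a_1,\dots,o_h,a_h)$. A learner policy $\pi$ draws $a_h$ given $(\tau_{h-1},o_h)$. An adversary policy $g$ draws $b_h$ given $(s_{1:h},\tau_{h-1},b_{1:h-1})$. Such an adversary can simulate the conditionally independent private observations in the model of Arora (2026). Let $V(\pi,g)$ be the expected total reward, and let
$$V^*=\max_\pi\min_g V(\pi,g).$$

### 2.2 Adaptive Adversaries and Regret

There are $T\ge2$ episodes. In episode $t$, the learner announces a randomized policy $\pi^t$. The adversary chooses $g^t$ as an arbitrary function of $\pi^t$ and the entire past. The learner then sees only its own trajectory $\tau^t$.

**Definition 2.1 (Regret).** $\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T[V^*-V(\pi^t,g^t)]$.

If the adversary has a stationary response $R_\infty(\pi)$, the policy regret $PR(T)$ is the same sum with $\max_\pi V(\pi,R_\infty(\pi))$ in place of $V^*$. Hence $\mathbb E[PR(T)]\ge\mathrm{Reg}(T)$, with equality when $R_\infty$ is a best response.

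### 2.3 Assumption on the Sensor

**Assumption 2.2 (Weak revealing).** For some $\alpha\in(0,1]$, we have $\|E_hx\|_1\ge\alpha\|x\|_1$ for all $h$ and all $x\in\mathbb R^S$.

This is an $\ell_1$ form of the usual one-step condition (Q. Liu et al., 2022a; Golowich et al., 2022). A sensor that reports the true state with probability at least $1-\eta>1/2$ satisfies it with $\alpha=1-2\eta$. The sensor is known except in Section 5.2.

### 2.4 Convex Geometry of Hidden Actions

At $(h,s)$, the adversary selects a point $k=(k^a)_{a\in[A]}$ of the polytope
$$K_{h,s}=\mathrm{conv}\big\{(P_h(\cdot\mid s,a,b))_{a\in[A]}:b\in[B]\big\}.$$
Its dimension is at most $B-1$. The learner cannot expect to identify it, because the adversary need never play a vertex. The following two results take the place of identification.

For $d\ge1$, call a set *$d$-admissible* if it is a nonempty compact convex subset of a Euclidean unit ball and has affine dimension at most $d$. Put $N_d(\epsilon)=3d(18/\epsilon)^{(d-1)/2}$.

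**Lemma 2.3 (Packing).** Let $K_1,\dots,K_n$ be $d$-admissible, let $y_1,\dots,y_n$ lie in the unit ball, and let $\Delta>0$. Suppose $\mathrm{dist}(y_i,K_i)>\Delta$ for all $i$, and $\mathrm{dist}(y_j,K_i)\le\Delta/4$ for all $j\ne i$. Then $n\le N_d(\Delta)$.

**Proposition 2.4 (Decoupling).** Let $(K,\beta,y)$ be a finitely supported random triple, where $K$ is $d$-admissible, $\beta\in[0,1]$, and $y$ lies in the unit ball. Let $(K',\beta',y')$ be an independent copy. For $\epsilon\in(0,1]$ and $J_\epsilon=\lceil\log_2(2/\epsilon)\rceil$,
$$\mathbb E[\beta\,\mathrm{dist}(y,K)]\le2\epsilon\Pr(\beta>0)+23J_\epsilon\sqrt{N_d(\epsilon)\,\mathbb E[\beta'^2\,\mathrm{dist}(y',K)^2]}.$$

Neither bound depends on the ambient dimension, and the sets may have different affine hulls. The proofs are in Appendix B.

## 3 Algorithm and Upper Bound

The algorithm keeps weights on a finite class $\Theta$ of games and has no model of the adversary. It follows the exploration-by-optimization method, whose origins are given in Appendix A. A subscript $\theta$ indicates the game.

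> **Algorithm 1.** Input: a finite class $\Theta$ and $\lambda>0$. Let $w_1$ be uniform on $\Theta$. For $t=1,\dots,T$:
>
> 1. Choose a policy $\pi^t$ and an update rule $W_t(\cdot\mid\tau)\in\Delta(\Theta)$, subject to $W_t(\theta\mid\tau)\ge w_t(\theta)/T$, that minimize
> $$\max_{\theta,g}\Big\{V^*_\theta-V_\theta(\pi^t,g)-\lambda\,\mathbb E_\theta^{\pi^t,g}\log\frac{W_t(\theta\mid\tau)}{w_t(\theta)}\Big\}.\tag{1}$$
> 2. Play $\pi^t$, observe $\tau^t$, and set $w_{t+1}=W_t(\cdot\mid\tau^t)$.

Let $\mu$ be a distribution on pairs $(\theta,g)$ with $g$ deterministic. Define $\mathrm{gap}_\mu(\pi)=\mathbb E_\mu[V_\theta^*-V_\theta(\pi,g)]$. Let $I_\mu(\pi)$ be the mutual information between $\theta$ and the feedback from one episode of $\pi$.

**Lemma 3.1 (Reduction to one episode).** Suppose that every $\mu$ admits a policy with $\mathrm{gap}_\mu(\pi)\le\delta+\sqrt{\Gamma I_\mu(\pi)}$. Then, for a suitable $\lambda$, every game in $\Theta$ and every adversary, Algorithm 1 satisfies
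$$\mathrm{Reg}(T)\le\delta T+\sqrt{\Gamma T(\log|\Theta|+2)}.$$

### 3.1 Main Result: Upper Bound

**Theorem 3.2 (Upper Bound).** Suppose the sensor is known and satisfies Assumption 2.2. Run Algorithm 1 on a sufficiently fine grid of transition kernels. For every game and every adversary,
$$\mathrm{Reg}(T)=O\Big(\alpha^{-2}H^3S^2AB\log^{3/2}(SHT)\;T^{\frac{B+2}{B+4}}\Big).$$

The proof, in Appendix C, verifies the hypothesis of Lemma 3.1 in three steps.

*Lost value requires an infeasible transition.* Average the environment over $\mu$. The maximin policy of $\theta$ earns less than $V^*_\theta$ there only if it meets averaged transitions outside the polytopes of $\theta$.

*Convexity transfers violations between policies.* By Proposition 2.4, a policy sampled independently of $\theta$ also meets such transitions. At accuracy $\epsilon$, the transfer costs a factor of order $\epsilon^{-(B-2)/2}$.

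*Violations carry information.* Playing a uniform action and inverting the sensor at two consecutive steps exposes them. Doing so with probability $\epsilon$ costs a further factor $1/\epsilon$. The regret is therefore about $\epsilon T+\sqrt{\epsilon^{-B/2}T}$.

**Remark 3.3.** Theorem 3.2 bounds expected policy regret against best-responding adversaries, which need not be Lipschitz. It also does so against a constant Markov adversary: apply it to the game in which all $B$ actions have the kernel induced by that adversary.

## 4 Lower Bound

### 4.1 Hard Instance Construction

The learner spells out a guess at a password, one bit per step. The state space is too small to store the guess. However, the adversary can be forced to store it in its mixed actions, because the learner can bet on inconsistencies between consecutive steps. At the last step, the adversary can remain consistent with every guess except the correct one.

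Fix $B\ge2$, $T\ge2$ and $\eta\in(0,1/4]$. Set
$$\ell=\Big\lceil\frac{\log_2T}{B+4}\Big\rceil,\qquad\epsilon=4^{-\ell},\qquad M=\lceil\log_2T\rceil+6.$$
Let $(D,\ell')=(B-2,\ell)$ if $B\ge3$, and $(D,\ell')=(1,1)$ if $B=2$. Put
$$F=MD,\quad C=F+2,\quad n=F\ell',\quad p=\frac1{4(n+1)C},\quad\kappa=\frac1{16D}.$$

**Passwords.** Let $X=\{0,2^{-\ell'},\dots,1-2^{-\ell'}\}^D$ and $N=|X|$. Games are indexed by passwords $\theta=(\theta^1,\dots,\theta^M)\in X^M\subset\mathbb R^F$. List the vectors $2^{-i}e_j$, for $i\in[\ell']$ and $j\in[F]$, as $v_1,\dots,v_n$. Bits $\sigma_1,\dots,\sigma_n$ define partial guesses $\xi_h=\sum_{i<h}\sigma_iv_i$ and a guess $\xi=\xi_{n+1}\in X^M$. With Euclidean norms, define
$$z(x)=\Big(1,\,x,\,\frac{\|x\|^2}F\Big)\in\mathbb R^C,\qquad L_v(z_0,x,q)=\Big(z_0,\;x+z_0v,\;q+\frac{2\langle v,x\rangle+z_0\|v\|^2}F\Big).$$
The maps $L_v$ are linear, with $L_vz(x)=z(x+v)$ and $L_vL_{v'}=L_{v+v'}$.

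**Polytopes.** For each $\vartheta\in X$, Appendix D constructs a polytope $\mathcal P_\vartheta\subset\mathbb R^D\times\mathbb R$ with $B$ vertices and a slope $\gamma_\vartheta\in[0,2]^D$ such that:

- **(P1)** $(x,\|x\|^2+\epsilon\mathbf 1\{x=\vartheta\})\in\mathcal P_\vartheta$ for every $x\in X$.
- **(P2)** Every $(x,q)\in\mathcal P_\vartheta$ satisfies $q\ge\|\vartheta\|^2+\epsilon+\langle\gamma_\vartheta,x-\vartheta\rangle$.
- **(P3)** Every $(x,q)\in\mathcal P_\vartheta$ satisfies $\|x\|_\infty\le2D$ and $|q|\le5D$.

**States and sensor.** Number the steps $0,\dots,n+2$. The states are *idle*, *fresh probes*, *old probes*, and the absorbing states *win* and *lose*. The sensor reports the state, except that it reports each probe as idle with probability $\eta$. The only reward is $1$, for observing win at the last step.

The game starts in idle. The learner either plays *stop*, or plays a bit $\sigma_h$ together with a bet $u_h\in\{0,\pm e_1,\dots,\pm e_C\}$. Stop leads to win from a probe and to lose from idle.

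Under the other actions, idle moves to idle or to a fresh probe, independently of the actions. The probabilities are chosen so that, if the learner does not stop in idle, each fresh probe at each step has unconditional probability $p$. Thus idle retains probability at least $3/4$ through step $n+1$. It then moves to win or lose by a fair coin.

**Reports.** At a fresh probe, the adversary's action selects a vector $\psi\in\mathbb R^C$. Actions are duplicated where needed so that there are exactly $B$.

- Step $1$ has one probe, with $\psi=z(0)$. The bet $u_1$ is treated as $0$.
- Steps $2,\dots,n$ have $C$ probes. At probe $j$, the choices are $0$ and $e_j$.
- Step $n+1$ has $M+1$ *final* probes. At probe $j\in[M]$, the adversary chooses a vertex $(x,q)$ of $\mathcal P_{\theta^j}$. Then $\psi$ has $x$ in the $j$th block of its middle coordinates, $q/F$ in its last coordinate, and zeros elsewhere. At the remaining probe, the *helper*, the choices are $(1,0,0)$ and $(1,0,-(M-1)\epsilon/F)$.

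**Dynamics.** To *settle with edge $e$* is to move to win with probability $1/2+e$, and otherwise to lose. Unless the learner stops:

- A fresh probe at step $h\le n$ settles with edge $\kappa\eta\langle u_h,\psi\rangle$ with probability $1/2$. Otherwise it becomes an old probe labeled $L_{\sigma_hv_h}\psi$.
- An old probe with label $\phi$ at step $h$ settles with edge $-\kappa\langle u_h,\phi\rangle$.
- A final probe settles with edge $\kappa\eta\langle u_{n+1},\psi\rangle/2$.

Since $\|\psi\|_\infty\le2D$ and $\|\phi\|_\infty\le1$, all edges lie in $[-1/4,1/4]$. There are at most $3C+4$ states per step, and state names are reused across steps.

**Adversary.** The adversary uses the same policy $g_\theta$ in every episode. At probe $j$ of step $h\in\{2,\dots,n\}$, it chooses $e_j$ with probability $z(\xi_h)_j$. At final probe $j\in[M]$, it mixes vertices so that their mean is the point in (P1) with $x=\xi^j$. Let $m(\xi,\theta)=|\{j:\xi^j=\theta^j\}|$. At the helper, it makes the mean of the last coordinate equal to $-\epsilon\min\{m(\xi,\theta),M-1\}/F$.

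The helper cancels the effect of a partly correct guess. To test an individual digit, the learner must see a final probe and decline a sure win.

**Theorem 4.1 (Lower Bound).** These games have $B$ adversary actions, $S,A,|\mathcal O|=O(B\log T)$, and $H=O(B\log^2T)$. They share a known sensor with error probability at most $\eta$. For every algorithm there is a password $\theta$ such that, against $g_\theta$,
$$\mathbb E[PR(T)]\ge\mathrm{Reg}(T)\ge\frac{c\,\eta^2}{(B\log T)^4}\;T^{\frac{B+2}{B+4}},$$
where $c>0$ is an absolute constant.

Theorems 3.2 and 4.1 determine the optimal exponent. Taking $T=2^B$ gives games of size $\mathrm{poly}(B)$ in which the average regret after $2^B$ episodes is still at least $\eta^2/\mathrm{poly}(B)$.

The construction fits the protocol of Arora (2026) if the learner's last bit is copied into the state and the observation, and the adversary observes the state. The reaction rule is constant, so it is memoryless and posterior-Lipschitz with constant $0$. That paper's KL-to-operator condition fails here, since different games can induce identical observation laws. Its $\sqrt T$ rate with polynomial constants therefore cannot follow from sensor accuracy and smoothness alone.

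## 5 Extensions

### 5.1 States Disclosed in Hindsight

Suppose the learner sees $s_{1:H}$ after each episode, as in Lee et al. (2023), while the adversary's actions stay hidden.

**Theorem 5.1 (Hindsight States).** For any known sensor, revealing or not, Algorithm 1 with this feedback achieves
$$\mathrm{Reg}(T)\le\mathrm{poly}(S,A,B,H,\log T)\;T^{\frac B{B+2}}.$$
Conversely, Theorem 4.1 holds under this feedback with exponent $B/(B+2)$.

### 5.2 Unknown Sensors

**Theorem 5.2 (Unknown Sensor).** Suppose the sensor is unknown and satisfies Assumption 2.2 with a known $\alpha$.

**(a)** Algorithm 1 achieves
$$\mathrm{Reg}(T)\le\mathrm{poly}(S,A,B,|\mathcal O|,H,1/\alpha,\log T)\;T^{\frac{SB+2}{SB+4}}.$$

**(b)** For every $D\ge6$, $T\ge2$ and $\eta\in(0,1/4]$, there is a family with $B=2$, $S=|\mathcal O|=3D+10$, $A=O(D)$, $H=O(D+\log T)$ and sensor error at most $\eta$, on which every algorithm has worst-case regret at least
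$$\frac{c\,\eta^2}{D^4\log T}\;T^{\frac{D+2}{D+4}}.$$

For $B=2$ and these values of $S$, the optimal exponent thus lies between $1-6/(S+2)$ and $1-1/(S+2)$. With a known sensor it is $2/3$.

## 6 Conclusion

A revealing sensor suffices to learn the value of a POMG against an arbitrary hidden adversary. For a known sensor, the optimal exponent is determined by the number of hidden actions, and it exceeds $1/2$ even for very accurate sensors.

Three questions remain. We have not found the exact exponent for unknown sensors. Our upper bounds compete with the value against an informed adversary, and the value against a less informed one can be larger. Finally, the guarantees are statistical, since the convex program in Algorithm 1 has exponential size.

---

**Organization of the appendices.** Appendix A discusses related work, and Appendix B proves the geometric results. Appendices C–F prove Theorems 3.2, 4.1, 5.1 and 5.2, in that order.

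## A Related Work

**Learning against adversaries.** Policy regret is due to Arora et al. (2012). Tian et al. (2021) studied regret against the value with hidden adversary actions, and J. Liu et al. (2026a,b) strengthened both the benchmark and the rate. Their adversary chooses a Markov policy in each episode. Appel and Kosoy (2025) obtain $\sqrt T$ regret in turn-based games while allowing dependence on the history within an episode. In all these tabular results, the state is observed. Our benchmark is close to the value of a one-sided game (Horák et al., 2017).

| Reference | Sensor | Disclosed after each episode | Rate |
|---|---|---|---|
| J. Liu et al. (2026b) | perfect | nothing | $T^{1/2}$ |
| Q. Liu et al. (2022b) | unknown, jointly revealing | adversary's actions and observations | $T^{1/2}$ |
| Theorem 5.1 | known, arbitrary | states | $T^{B/(B+2)}$, tight |
| Theorems 3.2 and 4.1 | known, revealing | nothing | $T^{(B+2)/(B+4)}$, tight |
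| Theorem 5.2 | unknown, revealing | nothing | $T^{1-\Theta(1/S)}$ for fixed $B$ |

**Upper-bound techniques.** Algorithm 1 and Lemma 3.1 are not new in substance. They follow the information-ratio method of Russo and Van Roy (2016) and its minimax forms (Lattimore and György, 2021; Foster et al., 2022; Xu and Zeevi, 2023). Chen and Rakhlin (2025) and H. Liu et al. (2025) developed versions for constrained adversaries. Lemma 2.3 bounds a scale-sensitive star number (Hanneke and Yang, 2015), using the sphere construction of Dudley (1974) and Bronshtein and Ivanov (1975). Decoupling through star numbers appears in Foster et al. (2021). Our contribution to the upper bound is the reduction of a POMG to this geometry.

**Lower-bound techniques.** Hiding a reward in a small cap is familiar from nonlinear bandits (Dong et al., 2021). Costly information yields a $T^{2/3}$ lower bound in multi-step revealing POMDPs (Chen et al., 2023). To our knowledge, two elements of our construction are new: the bets that force the adversary to carry a hidden register despite an accurate sensor, and the helper that conceals partial progress.

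## B Proofs of the Geometric Results

**Proof of Lemma 2.3.** Necessarily $\Delta<2$, and we may assume $n\ge3$. For $j\ge2$, let $x_j$ be the projection of $y_j$ onto $K_1$, so that $\|x_j-y_j\|\le\Delta/4$. For distinct $i,j\ge2$,
$$\mathrm{dist}(x_i,K_i)>3\Delta/4,\qquad\mathrm{dist}(x_j,K_i)\le\Delta/2.$$
Distance to $K_i$ is convex and $1$-Lipschitz. Therefore $x_i$ is more than $\Delta/4$ from the convex hull of the other $x_j$.

Identify $K_1$ isometrically with a subset of the unit ball of $\mathbb R^d$. By separation, there are unit vectors $u_i$ with $\langle u_i,x_i-x_j\rangle>\Delta/4$ for all $j\ne i$. Choose $t_i\ge1$ so that $z_i=x_i+t_iu_i$ has norm $2$. The inequality $\|a+b\|^2\ge4\langle a,b\rangle$ gives
$$\|z_i-z_j\|^2\ge4\langle x_i-x_j,\;t_iu_i-t_ju_j\rangle>2\Delta.$$
Hence the balls of radius $\rho=\sqrt{\Delta/2}\le1$ about the $z_i$ are disjoint. They lie in the shell with radii $2\pm\rho$. Comparing volumes,
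$$n-1\le\frac{(2+\rho)^d-(2-\rho)^d}{\rho^d}\le2d(3/\rho)^{d-1}=2d(18/\Delta)^{(d-1)/2}.\qquad\square$$

**Proof of Proposition 2.4.** Outcomes with $\beta\le\epsilon$ or $\mathrm{dist}(y,K)\le\epsilon$ contribute at most $2\epsilon\Pr(\beta>0)$. Divide the others into at most $J_\epsilon^2$ buckets
$$\beta\in(u,2u],\qquad\mathrm{dist}(y,K)\in(\Delta,2\Delta],\qquad u,\Delta\in\{\epsilon,2\epsilon,4\epsilon,\dots\}.$$
Let $p_{u,\Delta}$ be the probability of a bucket.

Within a bucket, join two distinct support points if the vector of one is more than $\Delta/4$ from the set of the other. By Lemma 2.3, this graph has independence number at most $N=N_d(\epsilon)$. The Motzkin–Straus (1965) theorem states that, in such a graph, two independent draws from any distribution on the vertices are equal or adjacent with probability at least $1/N$.

By symmetry, conditional on both triples lying in the bucket, $\mathrm{dist}(y',K)>\Delta/4$ with probability at least $1/(2N)$. These conditioning events are disjoint across buckets, so
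$$\mathbb E[\beta'^2\,\mathrm{dist}(y',K)^2]\ge\frac1{32N}\sum_{u,\Delta}(u\Delta p_{u,\Delta})^2.$$
The buckets contribute at most $4\sum u\Delta p_{u,\Delta}$ to $\mathbb E[\beta\,\mathrm{dist}(y,K)]$. Cauchy–Schwarz and $4\sqrt{32}<23$ finish the proof. $\square$

## C Proof of Theorem 3.2

### C.1 Proof of Lemma 3.1

Represent a policy in sequence form, $\pi(\tau_h)=\prod_{i\le h}\pi(a_i\mid\tau_{i-1},o_i)$. These vectors form a polytope, and mixing policies corresponds to averaging them. The probability of a trajectory is $\pi(\tau)$ times a factor that does not depend on $\pi$.

Substitute $y(\tau,\theta)=\pi(\tau)W_t(\theta\mid\tau)$. The feasible pairs $(\pi,y)$ form a polytope, on which $\pi(\tau)\log(\pi(\tau)/y(\tau,\theta))$ is continuous and convex. By the minimax theorem, the minimum of (1) equals the maximum over $\mu$ of the minimum of the $\mu$-averaged objective.

Given $\mu$, take the policy from the hypothesis and set $W_t(\theta\mid\tau)=(1-1/T)\mu(\theta\mid\tau)+w_t(\theta)/T$. Then
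$$\mathbb E\log\frac{W_t(\theta\mid\tau)}{w_t(\theta)}\ge\log(1-1/T)+I_\mu(\pi)+\mathbb E\log\frac{\mu(\theta)}{w_t(\theta)}\ge I_\mu(\pi)-\frac2T.$$
Since $\sqrt{\Gamma I}-\lambda I\le\Gamma/(4\lambda)$, the minimum of (1) is at most $\delta+\Gamma/(4\lambda)+2\lambda/T$.

Every adversary policy is a mixture of deterministic ones, so this bound applies to the true $\theta$ and whichever $g^t$ is chosen. Sum over $t$. The logarithms telescope to at most $\log|\Theta|$, giving
$$\mathrm{Reg}(T)\le\delta T+\frac{\Gamma T}{4\lambda}+\lambda(\log|\Theta|+2).$$
Optimizing $\lambda$ proves the lemma. $\square$

### C.2 The Averaged Environment

Fix $\mu$. The *averaged environment* draws a pair $(\theta,g)$ from $\mu$ and runs it. Write $\bar{\mathbb E}^\pi$ and $\bar V(\pi)$ for expectation and value in it. In the notation $\mathbb E_{\theta}\bar{\mathbb E}^\pi$, the outer $\theta\sim\mu$ is independent of the pair drawn by the environment.

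A history $\tau=\tau_{h-1}$ has probability $\pi(\tau)m(\tau)$. Neither $m(\tau)$ nor the conditional law of $(\theta,g,s_h,b_h)$ given $\tau$ depends on $\pi$. Define
$$\beta(s\mid\tau)=\Pr(s_h=s\mid\tau),\qquad k^a(\tau,s)=\mathbb E\big[P^\theta_h(\cdot\mid s,a,b_h)\,\big|\,\tau,s_h=s\big].$$
Let $Y^a(\tau)$ be the conditional law of $(o_h,o_{h+1})$ when $a$ is played at step $h$ regardless of $o_h$.

All games share the sensor, and the adversary does not see $o_h$ before acting. So $o_h$ is independent of $(\theta,g,b_h)$ given $(\tau,s_h)$. It follows that $s_{h+1}$ has law $k^{a_h}(\tau,s_h)$ given $(\tau,s_h,o_h,a_h)$, and that
$$Y^a(\tau)(o,o')=\sum_{s,s'}E_h(o\mid s)\,E_{h+1}(o'\mid s')\,\beta(s\mid\tau)\,k^a(\tau,s)(s').\tag{2}$$

Define $m_\theta,\beta_\theta,k_\theta,Y_\theta$ in the same way, with $\mu$ conditioned on $\theta$. They satisfy (2), and $k_\theta(\tau,s)\in K^\theta_{h,s}$. On null events, choose any values with these properties.

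We use the Euclidean norm $|k|=(A^{-1}\sum_a\|k^a\|_2^2)^{1/2}$, under which $K^\theta_{h,s}$ is $(B-1)$-admissible. Let $\pi_\theta$ be a maximin policy of $\theta$, and let $\bar\pi=\mathbb E_\theta\pi_\theta$. By linearity,
$$\mathrm{gap}_\mu(\bar\pi)=\mathbb E_\theta[V^*_\theta-\bar V(\pi_\theta)].$$

### C.3 From Lost Value to Distance

Fix $\theta$. Against $\pi_\theta$, the adversary faces an MDP on pairs $(\tau,s)$. Its value function satisfies $v(\tau_{H-1},s)=\sum_oE_H(o\mid s)r_H(o)$. For $h<H$, it satisfies $v(\tau,s)=\min_{x\in K^\theta_{h,s}}Q_{\tau,s}(x)$, where
$$Q_{\tau,s}(x)=\sum_oE_h(o\mid s)\Big[r_h(o)+\sum_{a,s'}\pi_\theta(a\mid\tau,o)\,x^a(s')\,v(\tau oa,s')\Big].$$
Also $v(\emptyset,s_1)=V^*_\theta$ and $0\le v\le H$.

Let $\omega(a)=\sum_oE_h(o\mid s_h)\pi_\theta(a\mid\tau_{h-1},o)$, and abbreviate $k=k(\tau_{h-1},s_h)$. Telescoping in the averaged environment gives
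$$\begin{aligned}V^*_\theta-\bar V(\pi_\theta)&=\sum_{h<H}\bar{\mathbb E}^{\pi_\theta}\big[v(\tau_{h-1},s_h)-Q_{\tau_{h-1},s_h}(k)\big]\\&\le H\sum_{h<H}\bar{\mathbb E}^{\pi_\theta}\Big[\min_{x\in K^\theta_{h,s_h}}\sum_a\omega(a)\|k^a-x^a\|_1\Big].\end{aligned}\tag{3}$$
The minimum is at most $\sqrt{SA}\,\mathrm{dist}(k,K^\theta_{h,s_h})$.

For each $(h,s)$, draw $\theta\sim\mu$, and then draw $\tau=\tau_{h-1}$ by running $\pi_\theta$ in the averaged environment. Apply Proposition 2.4 to $(K^\theta_{h,s},\beta(s\mid\tau),k(\tau,s))$. In the independent copy, the history is generated by $\bar\pi$. Thus
$$\mathrm{gap}_\mu(\bar\pi)\le H\sqrt{SA}\sum_{h<H}\sum_s\Big(2\epsilon+23J_\epsilon\sqrt{N_{B-1}(\epsilon)\,\mathcal E_{h,s}}\Big),\tag{4}$$
where $\mathcal E_{h,s}=\mathbb E_\theta\bar{\mathbb E}^{\bar\pi}[\beta(s\mid\tau)^2\,\mathrm{dist}(k(\tau,s),K^\theta_{h,s})^2]$.

### C.4 From Distance to Information

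Let $\pi$ follow $\bar\pi$ with probability $1-\epsilon$. Otherwise it picks $h\in[H]$ uniformly, follows $\bar\pi$ before step $h$, and acts uniformly from then on. Then
$$\mathrm{gap}_\mu(\pi)\le\mathrm{gap}_\mu(\bar\pi)+\epsilon H,\qquad\pi(\tau oa)\ge\frac{\epsilon\,\bar\pi(\tau)}{HA}.$$

For probability vectors $Y,Y'$ and scalars $m,m'\ge0$,
$$\big\|\sqrt{mY}-\sqrt{m'Y'}\big\|_2^2\ge m\big(1-\langle\sqrt Y,\sqrt{Y'}\rangle^2\big)\ge\frac m4\|Y-Y'\|_1^2.\tag{5}$$
The first inequality follows by minimizing over $m'$, and the second by Cauchy–Schwarz.

The information $I_\mu(\pi)$ is the average KL divergence between the trajectory law given $\theta$ and the averaged law. Restrict both to the prefix $(\tau_{h-1},o_h,a_h,o_{h+1})$, whose averaged law is $\pi(\tau oa)m(\tau)Y^a(\tau)(o,o')$. Using $\mathrm{KL}(P\|Q)\ge\|\sqrt P-\sqrt Q\|_2^2$ and (5), for each $h<H$ we get
$$I_\mu(\pi)\ge\frac\epsilon{4HA}\,\mathbb E_\theta\bar{\mathbb E}^{\bar\pi}\sum_a\|Y^a(\tau_{h-1})-Y^a_\theta(\tau_{h-1})\|_1^2.\tag{6}$$

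Apply Assumption 2.2 to each of the two indices in (2). Suppressing $\tau$,
$$\|Y^a-Y_\theta^a\|_1\ge\alpha^2\sum_s\|\beta(s)k^a(s)-\beta_\theta(s)k^a_\theta(s)\|_1\ge\frac{\alpha^2}2\sum_s\beta(s)\|k^a(s)-k^a_\theta(s)\|_1.$$
The last step uses the triangle inequality and the fact that $|\beta(s)-\beta_\theta(s)|$ is at most the $s$th summand in the middle. Since $k_\theta(\tau,s)\in K^\theta_{h,s}$, substitution in (6) yields
$$I_\mu(\pi)\ge\frac{\epsilon\alpha^4}{16H}\sum_s\mathcal E_{h,s}.$$
By (4) and Cauchy–Schwarz over $s$, the hypothesis of Lemma 3.1 holds with
$$\delta=3H^2S^{3/2}A^{1/2}\epsilon,\qquad\Gamma=92^2J_\epsilon^2H^5S^2A\,\alpha^{-4}N_{B-1}(\epsilon)/\epsilon.$$

### C.5 Discretization and Tuning

Let $\Theta$ contain the games whose transition probabilities are multiples of $1/(SHT^2)$. Then $\log|\Theta|\le HS^2AB\log(SHT^2+1)$.

Every game has a neighbor in $\Theta$ whose transition distributions are within $1/(HT^2)$ of its own in $\ell_1$. Run the same algorithm and adversary in both games. The two runs can be coupled to agree with probability at least $1-1/(2T)$, and the values of the games differ by at most $H/(2T^2)$. So the regrets differ by at most $H$.

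Take $\epsilon=18T^{-2/(B+4)}$. If $\epsilon>1$, the theorem follows from $\mathrm{Reg}(T)\le HT$. Otherwise $N_{B-1}(\epsilon)/\epsilon\le BT^{B/(B+4)}$ and $J_\epsilon=O(\log T)$, and Lemma 3.1 gives the stated bound. $\square$

## D Proof of Theorem 4.1

**The polytopes.** For $B=2$, we have $X=\{0,1/2\}$. Take the segment joining the two points in (P1). Its slope is $1/2\pm2\epsilon\in[0,1]$, and (P2) holds with equality.

For $B\ge3$, let $\gamma_\vartheta=2\vartheta$, and let $\Lambda(x)$ be the right side of (P2). Take the $D+2=B$ vertices
$$(0,\Lambda(0)),\qquad(2De_i,\Lambda(2De_i))\ \text{ for }i\in[D],\qquad(0,\Lambda(0)+2D).$$
They satisfy (P2) and (P3). The point in (P1) lies above the graph of $\Lambda$ at height
$$t=\|x-\vartheta\|^2-\epsilon\mathbf 1\{x\ne\vartheta\}\in[0,D],$$
because the grid spacing is $\sqrt\epsilon$. Give weights $x_i/(2D)$ to the middle vertices and $t/(2D)$ to the last. These sum to at most $1$, and the first vertex takes the remainder. This proves (P1).

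**A value identity.** A history is *quiet* if all its observations are idle. A deterministic policy determines bits and bets along the quiet history, and hence a guess $\xi$ (take missing bits to be zero). Call it *prompt* if it never stops on the quiet history and stops as soon as it sees a probe.

Fix a prompt policy and an adversary policy. Let $y_h$ be the sum, over the fresh probes of step $h$, of the mean vector that the adversary chooses there. It depends only on the learner's actions before step $h$. Put $\zeta=p\kappa\eta^2/2$. Then
$$V_\theta(\pi,g)=v_0+\zeta\sum_{h=2}^{n+1}\langle u_h,\;y_h-L_{\sigma_{h-1}v_{h-1}}y_{h-1}\rangle,\tag{7}$$
where $v_0=\frac12+\frac12\Pr(\text{a probe is seen})$ is the same for all prompt policies, adversaries and passwords.

To see this, note that a seen probe gives a win, and every other run ends by settling. A fresh probe is reached and missed with probability $p\eta$, and contributes $\zeta\langle u_h,\psi\rangle$ to the expected edge. Its old successor is reached and missed with probability $p\eta^2/2$, and contributes $-\zeta\langle u_{h+1},L_{\sigma_hv_h}\psi\rangle$. Summing gives (7).

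**The correct guess guarantees a gain.** Let $\Delta=\zeta\epsilon/F$ and $\gamma=(\gamma_{\theta^1},\dots,\gamma_{\theta^M})$. Consider the bits that spell $\theta$, and set
$$u^*=\tfrac18(0,-\gamma/F,1),\qquad\bar u_h=L_{\theta-\xi_h}^\top u^*.$$
With $v=\theta-\xi_h\in[0,1]^F$,
$$8\bar u_h=\Big(\frac{\|v\|^2-\langle\gamma,v\rangle}F,\;\frac{2v-\gamma}F,\;1\Big),$$
so $\|\bar u_h\|_1\le1$. The learner can therefore play promptly, spell $\theta$, and draw independent bets with means $\bar u_h$ for $h\ge2$.

The bet $u_h$ is independent of $(y_{h-1},y_h)$, and $L_{\sigma_{h-1}v_{h-1}}^\top\bar u_h=\bar u_{h-1}$. Since $y_1=z(0)$, the expectation of the sum in (7) telescopes to $\mathbb E\langle u^*,y_{n+1}-z(\theta)\rangle$. By (P2), each of the $M$ digits contributes at least $\epsilon/(8F)$ to this inner product. The helper subtracts at most $(M-1)\epsilon/(8F)$. This holds for every adversary, so
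$$V^*_\theta\ge v_0+\Delta/8.\tag{8}$$

**Other guesses gain nothing.** Under $g_\theta$, we have $y_h=z(\xi_h)$ for $h\le n$, and
$$y_{n+1}=z(\xi)+\frac\epsilon F\mathbf 1\{\xi=\theta\}\,e_C.\tag{9}$$
Say that an *inspection* occurs if the learner sees a final probe and does not stop. Every deterministic policy satisfies
$$V_\theta(\pi,g_\theta)\le v_0+\Delta\mathbf 1\{\xi=\theta\}-\tfrac14\Pr(\text{inspection}).\tag{10}$$
Indeed, if it stops on the quiet history, its value is at most $1/4\le v_0-1/4$. Otherwise, making it prompt raises its value by the probability that it sees a probe and loses. This probability is at least $\Pr(\text{inspection})/4$, and (7) and (9) bound the value of the prompt policy.

**Little information is released.** The adversary ignores announced policies. We may therefore condition on the learner's random seed and assume that the learner is deterministic. Let $\xi^{(t)}$ be its guess in episode $t$.

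Define a reference process $\mathbb P_0$ by deleting the $\epsilon$ terms from the adversary's mean reports at the final probes. It does not depend on $\theta$. Within an episode, it differs from $\mathbb P_\theta$ only in the conditional law of the last observation, and only when the learner does not stop. There are two cases in which a difference can arise.

- The history is quiet through step $n+1$. The final probes are then equally likely, so by (9) the win probabilities differ by at most $(\kappa\eta\epsilon/2)\mathbf 1\{\xi=\theta\}$.
- An inspection occurs. The win probabilities then differ by at most $(\kappa\eta\epsilon/2)\,m(\xi,\theta)/M$.

In both cases the probabilities lie in $[1/4,3/4]$. Their KL divergence is thus at most $16/3$ times their squared difference.

Let $n_0=\lceil4\Delta T\rceil\le\epsilon T+1$. Truncate the transcript after the episode containing the $n_0$th inspection, or after episode $T$ if there is none. For a fixed $\xi$ and uniform $\theta$, we have $\Pr(\xi=\theta)=N^{-M}$ and $\mathbb E[(m(\xi,\theta)/M)^2]\le1/N$. The chain rule for truncated transcripts gives
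$$\operatorname*{avg}_\theta\,\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le\frac43\kappa^2\eta^2\epsilon^2\Big(\frac T{N^M}+\frac{\epsilon T+1}N\Big)\le4\kappa^2\eta^2\le2^{-10}.\tag{11}$$
Here we used $N^M\ge64T$ and $\epsilon^3T/N\le2^{-\ell(B+4)}T\le1$.

**Conclusion.** Let $Z_\theta$ count the episodes of the truncated transcript with guess $\theta$. By Pinsker's and Jensen's inequalities,
$$\operatorname*{avg}_\theta\,\mathbb E_\theta Z_\theta\le T\big(N^{-M}+2^{-5}\big)\le T/16.$$
On every run,
$$\Delta\,|\{t\le T:\xi^{(t)}=\theta\}|-\tfrac14(\text{number of inspections})\le\Delta Z_\theta.$$
This is because the left side is nonpositive if $n_0$ inspections occur, and otherwise nothing is truncated.

By (8) and (10), the regret averaged over $\theta$ is at least $T\Delta/8-T\Delta/16=T\Delta/16$. This remains true after averaging over the seed.

Finally, $\epsilon\ge\frac14T^{-2/(B+4)}$ and $n\le M(D+\log_2T)$. Therefore
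$$\Delta=\frac{\eta^2\epsilon}{128(n+1)CDF}=\Omega\big(\eta^2(B\log T)^{-4}\,T^{-2/(B+4)}\big).\qquad\square$$

## E Proof of Theorem 5.1 (Hindsight States)

**Upper bound.** The proof of Lemma 3.1 is unchanged when the feedback includes the states. We play $\bar\pi$ with no added exploration and start from (3). The minimum there is at most
$$A\sqrt S\min_{x\in K^\theta_{h,s_h}}\max_a\,\omega(a)\|k^a-x^a\|_2.$$
By Helly's theorem in dimension $B-1$, this min-max is unchanged when $a$ is restricted to a suitable set of at most $B$ actions.

For actions in that set with $\omega(a)\ge1/T$, let $\tilde\omega(a)$ be $\omega(a)$ rounded down to a power of two. Set $\tilde\omega(a)=0$ otherwise. Call $\tilde\omega$ the *type*. There are at most $R^B$ types, where $R=1+A(\lceil\log_2T\rceil+1)$. Write $\tilde\omega k=(\tilde\omega(a)k^a)_a$, which lies in the ordinary Euclidean unit ball. In that norm, the min-max is at most
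$$2\,\mathrm{dist}(\tilde\omega k,\;\tilde\omega K^\theta_{h,s_h})+2/T.$$

Fix $h$. Apply Proposition 2.4 for each state and type, with $\beta$ the indicator that this state and type occur. These indicators sum to one. Using $\tilde\omega(a)^2\le\omega(a)$ and $k_\theta\in K^\theta_{h,s_h}$, the decoupled squared distances sum to at most
$$\mathbb E_\theta\bar{\mathbb E}^{\bar\pi}\|k^{a_h}(\tau_{h-1},s_h)-k_\theta^{a_h}(\tau_{h-1},s_h)\|_1^2\le4I_\mu(\bar\pi).$$
The last inequality is (5), applied to the law of $s_{h+1}$ given $(\tau_{h-1},s_h,o_h,a_h)$. Cauchy–Schwarz over states and types now gives
$$\mathrm{gap}_\mu(\bar\pi)\le H^2A\sqrt S\Big(4\epsilon+\frac2T+92J_\epsilon\sqrt{SR^BN_{B-1}(\epsilon)\,I_\mu(\bar\pi)}\Big).$$

Take $\epsilon=18R^2T^{-2/(B+2)}$. If $\epsilon>1$, the bound $HT$ suffices. Otherwise $R^BN_{B-1}(\epsilon)\le3BR^2T^{(B-2)/(B+2)}$. Lemma 3.1 and the discretization of Appendix C.5 finish the proof.

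**Lower bound.** Use the construction of Section 4 with $\ell=\lceil\log_2T/(B+2)\rceil$, so that $\epsilon^2T/N\le1$. Inequalities (8) and (10) still hold.

Even when states are disclosed, $\mathbb P_0$ and $\mathbb P_\theta$ differ only in the transition out of a final probe. There the win probabilities differ by at most $(\kappa\eta\epsilon/2)m(\xi,\theta)/M$. The average divergence of the full transcript is therefore at most $\frac43\kappa^2\eta^2\epsilon^2T/N\le2^{-10}$.

The conclusion of Appendix D, without truncation, gives regret at least $T\Delta/16$. Now $\epsilon\ge\frac14T^{-2/(B+2)}$, which gives the claimed exponent. $\square$

## F Proof of Theorem 5.2 (Unknown Sensors)

**Part (a).** Let $\Theta$ be a net of the $\alpha$-revealing games, at $\ell_1$ accuracy $1/(HT^2)$ in every transition and emission distribution. It can be chosen with $\log|\Theta|=\tilde O(HS^2AB+HS|\mathcal O|)$. As in Appendix C.5, discretization costs $O(H)$.

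We work directly with $Y(\tau)=(Y^a(\tau))_a$. Let $\mathcal Y_h^\theta$ be the convex hull of the arrays
$$Y^a_{s,b}(o,o')=E_h^\theta(o\mid s)\sum_{s'}P_h^\theta(s'\mid s,a,b)\,E^\theta_{h+1}(o'\mid s'),$$
using only $s=s_1$ when $h=1$. This set is $(SB-1)$-admissible under $|\cdot|$ and contains $Y_\theta(\tau)$.

Fix $\theta$, with $v$ and $Q$ as in Appendix C.3. By Assumption 2.2 and the Hahn–Banach theorem, for each $\tau=\tau_{h-1}$ there is $f_\tau\in\mathbb R^{\mathcal O}$ with
$$(E_h^\theta)^\top f_\tau=v(\tau,\cdot),\qquad\|f_\tau\|_\infty\le H/\alpha.$$
At the two ends, use $f_\emptyset\equiv V_\theta^*$ and $f_{\tau_{H-1}}=r_H$. Define the linear functional
$$G_\tau(Y)=\sum_{o,a,o'}\pi_\theta(a\mid\tau,o)\,Y^a(o,o')\,\big[f_\tau(o)-r_h(o)-f_{\tau oa}(o')\big].$$
At $Y_{s,b}$ it equals $v(\tau,s)-Q_{\tau,s}(P_h^\theta(\cdot\mid s,\cdot,b))\le0$. So it is nonpositive on $\mathcal Y_h^\theta$. By Cauchy–Schwarz, its Lipschitz constant is at most $3H|\mathcal O|\sqrt A/\alpha$. Telescoping gives
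$$V_\theta^*-\bar V(\pi_\theta)=\sum_{h<H}\bar{\mathbb E}^{\pi_\theta}G_{\tau_{h-1}}(Y(\tau_{h-1}))\le\frac{3H|\mathcal O|\sqrt A}\alpha\sum_{h<H}\bar{\mathbb E}^{\pi_\theta}\mathrm{dist}(Y(\tau_{h-1}),\mathcal Y_h^\theta).$$

Apply Proposition 2.4 with $\beta=1$. The proof of (6) does not use a common sensor, so it bounds the decoupled squared distance by $4HI_\mu(\pi)/\epsilon$. For the policy $\pi$ of Appendix C.4,
$$\mathrm{gap}_\mu(\pi)\le\epsilon H+\frac{3H^2|\mathcal O|\sqrt A}\alpha\Big(2\epsilon+46J_\epsilon\sqrt{HN_{SB-1}(\epsilon)\,I_\mu(\pi)/\epsilon}\Big).$$
Take $\epsilon=18T^{-2/(SB+4)}$ and conclude as in Appendix C.5.

**Part (b).** Use the construction of Section 4 with the given $D$, with $M=1$, and with $\ell'=\ell=\lceil\log_2T/(D+4)\rceil$. Then $N\ge64$ and $\epsilon^2T/N\le1$. Define
$$\phi_\theta=\frac18\Big(\frac{\|\theta\|^2-\epsilon}F,\,-\frac{2\theta}F,\,1\Big),\qquad\text{so that}\qquad\langle\phi_\theta,z(\xi)\rangle=\frac{\|\xi-\theta\|^2-\epsilon}{8F}.$$

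*Modified game.* Give step $n+1$ the same $C$ binary probes as the preceding steps, so that $B=2$. A probe of this step that does not settle moves to a new state, *exposed*, with probability
$$\nu_\psi=\eta\big(\tfrac12+\kappa\langle\phi_\theta,\psi\rangle\big).$$
Otherwise it moves to a *marker* state labeled $\psi$.

The sensor reads exposed correctly. It reads marker $\psi$ as exposed with probability $(\eta-\nu_\psi)/(1-\nu_\psi)\le\eta$, and correctly otherwise. Hence the reading is exposed with probability exactly $\eta$, whatever $\theta$ and $\psi$ are.

We add one more transition, on which the learner's action has no effect. Markers lead to win, and at exposed the adversary chooses win or lose.

*Value.* Let $m_0=p\eta^2C/4$. Under a prompt policy, exposed is reached with probability $m_0+\zeta\langle\phi_\theta,y_{n+1}\rangle$. Identity (7) holds with a new constant $v_0\ge1/2$ and the additional term
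$$m_0-\Pr(\text{lose from exposed})\ge-\zeta\langle\phi_\theta,y_{n+1}\rangle.$$
Use the betting strategy of Appendix D with $u^*=\phi_\theta$. It is feasible because $L_{\theta-\xi_h}^\top\phi_\theta=\phi_{\xi_h}$ has $\ell_1$ norm at most $1$. The terms in $y_{n+1}$ cancel, so
$$V_\theta^*\ge v_0-\zeta\langle\phi_\theta,z(\theta)\rangle=v_0+\Delta/8.$$

*Adversary.* It reports $y_h=z(\xi_h)$ at every step. At exposed, if the learner's preceding observation was idle, it chooses lose with probability
$$\min\Big\{1,\;\frac{m_0}{m_0+\zeta\langle\phi_\theta,z(\xi)\rangle}\Big\}.$$
Otherwise it chooses win. Under a prompt policy, the probability of losing from exposed is $m_0-(\Delta/8)\mathbf 1\{\xi=\theta\}$. As in the proof of (10), every deterministic policy therefore has value at most $v_0+(\Delta/8)\mathbf 1\{\xi=\theta\}$.

*Information.* The observation law depends on $\theta$ only through the outcome that follows a quiet history and the reading exposed. If the learner does not stop on the quiet history, this event has probability $2m_0$. Given it, the probability of losing is
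$$\frac12-\frac{\kappa\epsilon}{8FC}\mathbf 1\{\xi=\theta\}.$$
Let $\mathbb P_0$ use $1/2$ instead. The average divergence of the full transcript is at most $\kappa^2\epsilon^2T/(12N)\le2^{-10}$. The conclusion of Appendix D, without truncation, gives regret at least $T\Delta/16$. Since $F=D$, $n\le D+\log_2T$ and $\epsilon\ge\frac14T^{-2/(D+4)}$, this is the stated bound. $\square$
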